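\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,enumerate,algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\one{\mathbf{1}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bn{\mathbf{n}}
\def\bv{\mathbf{v}}
\def\be{\mathbf{e}}
\def\bu{\mathbf{u}}
\def\bz{\mathbf{z}}
\def\bpsi{\bm{\psi}}
\def\bxi{\bm{\xi}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bC{\mathbf{C}}
\def\bD{\mathbf{D}}
\def\bE{\mathbf{E}}
\def\bF{\mathbf{F}}
\def\bG{\mathbf{G}}
\def\bH{\mathbf{H}}
\def\bI{\mathbf{I}}
\def\bK{\mathbf{K}}
\def\bQ{\mathbf{Q}}
\def\bR{\mathbf{R}}
\def\bT{\mathbf{T}}
\def\bW{\mathbf{W}}
\def\bY{\mathbf{Y}}
\def\bL{\bm{\Lambda}}
\def\bPhi{\bm{\Phi}}
\def\bPsi{\bm{\Psi}}
\def\cH{\bm{\mathcal{H}}}
\def\cK{\bm{\mathcal{K}}}
\def\cX{\widetilde{\bm{\mathcal{X}}}}
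\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cS{\mathcal{S}}
\def\fA{\mathfrak{A}}

\begin{document}

\title{Partial Diffusion Kalman Filtering with Model-Independent Entry Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In partial diffusion Kalman filtering, $N$ nodes broadcast a few of the $M$ entries of their estimates, following a schedule that ignores the model. We show that one such schedule can serve all models at once. We assume an invertible state matrix, a nonzero observation matrix at each node, a strongly connected network, and convex combination weights with positive self-weights. The weights are otherwise arbitrary. We construct a periodic schedule under which every collectively observable model has periodic local gains that erase the initial error in finite time and keep the mean-square deviation (MSD) bounded. It suffices that one node broadcasts one entry per iteration, and the period and settling time are then polynomial in $n=NM$. They are also polynomial when all nodes transmit, provided that the combination matrices are invertible. The main tool is a bound for general switched linear systems with invertible $n\times n$ modes: independent switching, with each mode drawn with probability at least $1/\kappa$, exposes any observable state within $2\kappa n^2$ steps on average. This is sharp up to a constant factor. Examples show that full diffusion and sequential selection can fail for all gains, and that local Riccati gains can diverge for a stable system. Our gains are designed centrally, and we do not bound the size of the MSD.
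\end{abstract}

\section{Introduction}
We study a network of sensors in which every node must track the whole state of a linear system that it observes only in part. In the diffusion Kalman filter \cite{CS10}, a node corrects its estimate with fresh data and averages the result with the estimates of its neighbors. Partial diffusion, introduced for adaptive filters in \cite{Ara14}, saves bandwidth by averaging only a few entries at a time. Vahidpour \emph{et al.} \cite{PDKF} carried the idea over to state estimation in the partial diffusion Kalman filter (PDKF). An essential feature of these methods is that the entries are picked cyclically or at random, without regard to the data or the model, so that messages need no addresses. The analysis in \cite{PDKF} is limited to stable systems. It leaves open whether such blind selection can deliver the information needed to track an unstable system that no single node observes.

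Much is known when the communication is designed for the model. Khan and Jadbabaie \cite{KJ11} quantified the instability that a single time-scale estimator can tolerate. Park and Martins \cite{PM17} showed that collective detectability is necessary and sufficient on strongly connected networks, using augmented states and weights selected for the given system. Other constructions use matrix weights and a dynamic compensator \cite{WM18}, or weights adapted to a decomposition of the state space \cite{MS18}. All of these exchange full estimates. Shorter messages are obtained in \cite{Yan21} by decomposing the Kalman filter. Alexandru \emph{et al.} \cite{Alex18} use scalar messages, with designed weights, a linking condition on the graph and an augmented state. Zhao \emph{et al.} \cite{Zhao26} recently described the difficulty of weakening the observability, communication and connectivity requirements together as a trilemma.

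The schedule turns the error recursion into a switched linear system. For a given system of this kind, Mason and Girard \cite{MG25} bound the length of a shortest controllable (dually, observable) switching sequence. Their sequence depends on the system. Inputs that work for a whole polynomial family of systems go back to Sontag \cite{Son79}. We know of no earlier polynomial bound on the length of a random, or a system-independent, observable switching sequence for general invertible modes.

In this paper we prove such bounds and apply them to the PDKF. We keep its recursion and accept the combination rule as given. Only the local gains are designed from the model. Under Assumption~\ref{as:net} below, our contributions are these:
\begin{enumerate}[(i)]
\item One periodic schedule, fixed before the system, sensors, graph and weights are known, makes the PDKF deadbeat with suitable gains for every collectively observable model (Theorem~\ref{th:main}). Its period is polynomial if the combination matrices are invertible. This always holds when one node transmits at a time.
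\item For any switched linear system with invertible modes, random switching exposes an observable state in expected time quadratic in the dimension, and this order is optimal (Theorem~\ref{th:hit}). One switching sequence of polynomial length works for all such systems (Theorem~\ref{th:word}).
\item Under independent stochastic selection and collective observability, gains that depend only on past selections erase the initial error in finite expected time. With invertible combination matrices this time is polynomial (Theorem~\ref{th:stoch}).
\item Neither full diffusion nor sequential selection has the property in (i). For a prescribed combination rule, sending fewer entries can therefore make tracking possible. We also give a counterexample to the stability claim of \cite{PDKF}.
\end{enumerate}
That time variation can remove fixed modes is classical \cite{AM81,KO94}, and we borrow from \cite{AW05} the idea of annihilating a state by memoryless output feedback. Unlike \cite{PM17}, we need time-varying gains, an invertible state matrix and a sensor at every node.

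Section~\ref{sec:alg} describes the filter and the selection rules. Section~\ref{sec:an} contains the analysis, with each result stated after its proof. Section~\ref{sec:ex} presents the examples, and Section~\ref{sec:con} concludes.

\textit{Notation}: Vectors and matrices are boldface. We write $\otimes$ for the Kronecker product, $\one$ for the all-ones vector in $\R^N$, and $\bu_l$ for the $l$th unit vector. A vector $\be\in\R^{NM}$ has blocks $\be_1,\dots,\be_N\in\R^M$. Constants in $O(\cdot)$ are absolute.

\section{Algorithm Description}\label{sec:alg}
\subsection{Data Model and PDKF Recursion}
The state $\bx_i\in\R^M$ and the observations of the $N\ge2$ nodes obey
\begin{equation}
\bx_{i+1}=\bF\bx_i+\bG\bn_i,\qquad \by_{k,i}=\bH_k\bx_i+\bv_{k,i}.
\end{equation}
The noises are zero-mean and white, with covariances $\bQ$ and $\bR_k$. They are uncorrelated with each other and with $\bx_0$, which has finite variance. Node $k$ gives weight $c_{lk}\ge0$ to node $l$, with $\sum_lc_{lk}=1$. The network has an edge $l\to k$ when $l\ne k$ and $c_{lk}>0$. We call the collection $(\bF,\{\bH_k\},\{c_{lk}\})$ a \emph{model}.

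\begin{assumption}\label{as:net}\
\begin{enumerate}[(i)]
\item $\bF$ is invertible.
\item $\bH_k\ne\mathbf0$ for every $k$.
\item The network is strongly connected and every $c_{kk}>0$.
\end{enumerate}
\end{assumption}

Part (i) holds for every sampled continuous-time linear system. No bound is placed on the eigenvalues of $\bF$. Define
\[
\cU=\bigcap_{k}\bigcap_{j\ge0}\ker(\bH_k\bF^j).
\]
The model is \emph{collectively observable} if $\cU=\{\mathbf0\}$. It is \emph{collectively detectable} if $\bF$ has spectral radius less than one on $\cU$.

Algorithm~\ref{alg:pdkf} is the PDKF of \cite{PDKF} with the gains $\bK_{k,i}$ left free. In \cite{PDKF} they come from the Riccati recursion of the isolated node. The diagonal zero-one matrix $\bT_{l,i}$ marks the entries that node $l$ broadcasts at time $i$.

\begin{algorithm}[t]
\caption{PDKF at node $k$, with free gains}\label{alg:pdkf}
\begin{algorithmic}
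\State Start from any deterministic $\hat\bx_{k,0|-1}$. For $i=0,1,\dots$:
\State \textbf{Adaptation:}
\State \quad $\bpsi_{k,i}=\hat\bx_{k,i|i-1}+\bK_{k,i}(\by_{k,i}-\bH_k\hat\bx_{k,i|i-1})$
\State \textbf{Combination:}
\State \quad $\hat\bx_{k,i|i}=\bpsi_{k,i}+\sum_{l\ne k}c_{lk}\bT_{l,i}(\bpsi_{l,i}-\bpsi_{k,i})$
\State \quad $\hat\bx_{k,i+1|i}=\bF\hat\bx_{k,i|i}$
\end{algorithmic}
\end{algorithm}

\subsection{Entry Selection Method}
Partition $\{1,\dots,M\}$ into $\Omega\ge2$ nonempty groups, with coordinate projectors $\bE_1,\dots,\bE_\Omega$. For messages of at most $L<M$ entries one can take $\Omega=\lceil M/L\rceil$. A \emph{pattern} $a=(\bT_1,\dots,\bT_N)$ lists what the nodes send in one iteration. We treat two protocols together, using a parameter $\kappa$.
\begin{itemize}
\item \emph{Parallel protocol}, as in \cite{PDKF}: every $\bT_l$ is one of the $\bE_\tau$. Put $\kappa=\Omega$.
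\item \emph{Single-speaker protocol}: one $\bT_l$ is one of the $\bE_\tau$, and the others are zero. Put $\kappa=N\Omega$. For $L=1$, the whole network broadcasts one number per iteration.
\end{itemize}

A \emph{word} is a finite sequence of patterns, and a \emph{schedule} is an infinite sequence $a_0,a_1,\dots$. In the \emph{sequential scheme}, all nodes run through the groups in the same cyclic order. In the \emph{stochastic scheme}, the $a_i$ are independent and uniformly distributed over the patterns of the protocol. A given node then sends a given group with probability $1/\kappa$. We assume that past patterns are known to all nodes, for instance through shared randomness. A \emph{sweep} is a word of length $\kappa$ in which every node sends every group. Sweeps exist in both protocols.

\section{Performance Analysis}\label{sec:an}
\subsection{Network Update Equation}
Let $n=NM$. Let $\bC_l$ be the $N\times N$ diagonal matrix whose $k$th entry is $c_{lk}$ for $k\ne l$ and zero for $k=l$. Define
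\begin{align}
\bL_l&=\bC_l(\bI-\one\bu_l^T),\qquad \bL=\textstyle\sum_l\bL_l,\nonumber\\
\bB(a)&=\bI-\textstyle\sum_l\bL_l\otimes\bT_l,\qquad \bA(a)=(\bI\otimes\bF)\bB(a).\label{eq:A}
\end{align}
The $M\times M$ blocks of the combination matrix $\bB(a)$ are
\begin{equation}\label{eq:blocks}
\bB_{kk}(a)=\bI-\sum_{l\ne k}c_{lk}\bT_l,\quad \bB_{kl}(a)=c_{lk}\bT_l\ \ (l\ne k).
\end{equation}
Let $\cH$, $\cK_i$ and $\bR$ be block diagonal with blocks $\bH_k$, $\bK_{k,i}$ and $\bR_k$. Stack the errors $\bx_i-\hat\bx_{k,i|i-1}$ into $\cX_i$ and the observation noises into $\bv_i$. Algorithm~\ref{alg:pdkf} gives
\begin{align}
\cX_{i+1}={}&\bA(a_i)(\bI-\cK_i\cH)\cX_i\nonumber\\
&+\one\otimes\bG\bn_i-\bA(a_i)\cK_i\bv_i.\label{eq:err}
\end{align}
Write $\bPsi_{i,j}$ for the transition matrix of \eqref{eq:err} from time $j$ to time $i$. The filter has \emph{settled} at time $i$ if $\bPsi_{i,0}=\mathbf0$. With zero gains the transition matrix from time $0$ is
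\[
\bPhi_s=\bA(a_{s-1})\cdots\bA(a_0),\qquad\bPhi_0=\bI.
\]

We call a model that satisfies Assumption~\ref{as:net} \emph{regular} if every $\bB(a)$ is invertible.

\begin{remark}\label{rem:reg}
In the single-speaker protocol all these models are regular, because the eigenvalues of $\bB(a)$ are among $1$ and the numbers $1-c_{lk}\ge c_{kk}>0$, $l\ne k$. In the parallel protocol, diagonal dominance gives regularity when all $c_{kk}>1/2$. Since the determinants are polynomials in the weights, almost all weights on any given graph are regular as well.
\end{remark}

\subsection{The Hidden Subspace}
Let $\cV^*$ be the largest subspace of $\ker\cH$ that is invariant under every $\bA(a)$. The gains have no effect on errors in $\cV^*$. We show, under Assumption~\ref{as:net}, that $\cV^*$ does not depend on the graph or the weights.

Let $\fA$ be the set of matrices that map $\cV^*$ into itself. It is an algebra, and it contains $\bI$, all $\bA(a)$, and the inverses of its invertible elements. Put $\bD_{\tau\upsilon}=\bE_\tau-\bE_\upsilon$, so that
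\begin{equation}\label{eq:D}
\textstyle\sum_{\tau<\upsilon}\bD_{\tau\upsilon}^2=(\Omega-1)\bI.
\end{equation}
Average \eqref{eq:A} over all patterns, and also compare two patterns that differ only in the group sent by node $l$. This gives
\begin{equation}\label{eq:gen}
\bW\otimes\bF\in\fA,\qquad \bL_l\otimes\bF\bD_{\tau\upsilon}\in\fA,
\end{equation}
where $\bW=\bI-\bL/\kappa$.

\emph{Step 1: separating the network from the dynamics.} The matrix $\bI-\bL$ is stochastic and primitive. Hence zero is a simple eigenvalue of $\bL$, and each other eigenvalue $\mu$ satisfies $|1-\mu|<1$. Equivalently, $\mathrm{Re}(1/\mu)>1/2$. As $\kappa\ge2$, the matrix $\bW$ is invertible. Put $\bY=\bW^{-1}\bL$. It has a simple zero eigenvalue, and its other eigenvalues $(1/\mu-1/\kappa)^{-1}$ have positive real part. Hermite interpolation of the principal square root on the spectrum of $\bY^2$ therefore expresses $\bY$ as a real polynomial in $\bY^2$.

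Multiply the second matrix in \eqref{eq:gen} on the left by the inverse of the first, and sum over $l$. We get $\bY\otimes\bD_{\tau\upsilon}\in\fA$. By \eqref{eq:D}, $\bY^2\otimes\bI\in\fA$, and so $\bY\otimes\bI\in\fA$. Since $\bW^{-1}=\bI+\bY/\kappa$, it follows that $\fA$ contains
\[
\bW\otimes\bI,\quad\bL\otimes\bI,\quad\bI\otimes\bF,\quad\bL_l\otimes\bD_{\tau\upsilon}.
\]

\emph{Step 2: isolating each broadcast.} Multiplying $\bL_l\otimes\bD_{\tau\upsilon}$ by $\bL\otimes\bD_{\tau\upsilon}$ and using \eqref{eq:D} gives $\bL_l\bL\otimes\bI\in\fA$. Let $\bm\pi^T\bL=\mathbf0$ and $\bm\pi^T\one=1$. Because zero is a simple eigenvalue, there is a polynomial $r$ with $\bL r(\bL)=\bI-\one\bm\pi^T$. Because $\bL_l\one=\mathbf0$, we have $\bL_l\bL r(\bL)=\bL_l$. Thus $\bL_l\otimes\bI\in\fA$. Each $\bE_\tau$ is a linear combination of $\bI$ and the $\bD_{\tau\upsilon}$, so also
\begin{equation}\label{eq:proj}
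(\bI-\one\bm\pi^T)\otimes\bE_\tau\in\fA.
\end{equation}

\emph{Step 3: flooding.} Since $\bu_l^T\bC_l=\mathbf0$, we have $\bL_l^j=\bC_l^j(\bI-\one\bu_l^T)$ for $j\ge1$. Take a polynomial $q$ with $q(0)=0$ that equals one at every positive weight. Then $\bI-q(\bL_l)$ overwrites the values at the out-neighbors of $l$ with the value at $l$, and changes nothing else. Apply these maps, one for each node, in a breadth-first order starting from $l$. Only the original value at $l$ is ever written, and it reaches every node. The product is therefore $\one\bu_l^T$, and $\one\bu_l^T\otimes\bI\in\fA$.

Now take $\be\in\cV^*$. Then $\one\otimes\bF^j\be_l\in\cV^*\subset\ker\cH$ for all $j\ge0$ and all $l$, so every $\be_l\in\cU$. Let $\cU_0$ be the largest subspace of $\cU$ invariant under $\bF$ and all $\bE_\tau$. By \eqref{eq:proj} and $\bI\otimes\bF\in\fA$, the span of all differences $\be_l-\be_k$ with $\be\in\cV^*$ has these invariances. It therefore lies in $\cU_0$. Conversely, \eqref{eq:A} shows that $\one\otimes\cU+\cU_0^N$ is an invariant subspace of $\ker\cH$. We have proved the following.

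\begin{lem}\label{lem:hid}
Under Assumption~\ref{as:net}, in either protocol, $\cV^*=\one\otimes\cU+\cU_0^N$. In particular, $\cV^*=\{\mathbf0\}$ exactly when the model is collectively observable.
\end{lem}

\subsection{Detection Time Under Random Switching}
An error outside $\cV^*$ reaches a sensor under some word, but that word may have exponentially small probability. We show that the expected delay is nevertheless quadratic.

In this subsection, $\{\bA(a)\}$ is \emph{any} finite family of invertible $n\times n$ matrices, $\cH$ is any matrix with $n$ columns, and the $a_i$ are independent and identically distributed. The definitions of $\bPhi_s$ and $\cV^*$ are unchanged. Let $\kappa\ge2$ be an integer such that
\begin{equation}\label{eq:spread}
\Prob\big(\bA(a)\cV\ne\cV\big)\ge1/\kappa
\end{equation}
for every subspace $\cV$ that is not invariant under the whole family.

Condition \eqref{eq:spread} holds if each $a$ has probability at least $1/\kappa$, which covers the single-speaker protocol. It also holds in the parallel protocol with $\kappa=\Omega$. To see this, choose $\be\in\cV$ and a linear functional $g$ vanishing on $\cV$ such that $g(\bA(a)\be)$ is not zero for all $a$. By \eqref{eq:A}, this quantity has the form $g_0+\sum_lg_l(\bT_l)$. If all $g_l$ are constant, it never vanishes. If some $g_l$ is not constant, then for any selections of the other nodes it is nonzero for at least one of the $\Omega$ values of $\bT_l$.

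We want to bound the detection time
\[
\sigma(\be)=\min\{s\ge0:\cH\bPhi_s\be\ne\mathbf0\}.
\]
Passing to $\R^n/\cV^*$ preserves invertibility and \eqref{eq:spread} and does not increase the dimension, so we may suppose $\cV^*=\{\mathbf0\}$. The idea is to follow subspaces in place of vectors. It is a linear counterpart of the arguments with sets of states in \cite{LS90,MP05}.

Define the decreasing random subspaces $\mathcal Z_s=\{\be:\sigma(\be)\ge s\}$. Fix a horizon $t\ge1$, and for each subspace $\cV$ put
\[
f(\cV)=\sum_{s=0}^{t}\E\dim(\cV\cap\mathcal Z_s).
\]
This function has two properties. First, let $\cV^\circ=\cV\cap\ker\cH$. For $s\ge1$, the matrix $\bA(a_0)$ maps $\cV\cap\mathcal Z_s$ bijectively onto $\bA(a_0)\cV^\circ\cap\mathcal Z'_{s-1}$, where $\mathcal Z'$ is defined from the shifted sequence $a_1,a_2,\dots$. That sequence is independent of $a_0$, so
\begin{equation}\label{eq:step}
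f(\cV)\le\dim\cV+\E f\big(\bA(a)\cV^\circ\big).
\end{equation}
Second, $(\cV\cap\mathcal Z_s)+(\cV'\cap\mathcal Z_s)\subset(\cV+\cV')\cap\mathcal Z_s$. The dimension formula then gives
\begin{equation}\label{eq:super}
f(\cV)+f(\cV')\le f(\cV+\cV')+f(\cV\cap\cV').
\end{equation}

We compare $f$ with the function $\varphi(d)=\kappa nd(2n-d)$, which increases on $[0,n]$. Since $f$ takes finitely many values, $f(\cV)-\varphi(\dim\cV)$ attains a maximum $\Delta$ at some $\cV$. Suppose that $d=\dim\cV\ge1$.

If $\cV^\circ\ne\cV$, then \eqref{eq:step} yields $\varphi(d)+\Delta\le d+\varphi(d-1)+\Delta$. This is impossible, because
\[
\varphi(d)-\varphi(d-1)=\kappa n(2n-2d+1)\ge2n>d.
\]

If $\cV^\circ=\cV$, then $\cV$ is not invariant under the whole family, since $\cV^*=\{\mathbf0\}$. Put $\cV'=\bA(a)\cV$. The spaces $\cV+\cV'$ and $\cV\cap\cV'$ have dimensions $d+j$ and $d-j$ for a random integer $j\ge0$, and $\E j^2\ge1/\kappa$ by \eqref{eq:spread}. From \eqref{eq:step} and \eqref{eq:super},
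\begin{align*}
2f(\cV)-d&\le f(\cV)+\E f(\cV')\\
&\le\E[\varphi(d+j)+\varphi(d-j)]+2\Delta\\
&=2\varphi(d)+2\Delta-2\kappa n\,\E j^2\\
&\le2f(\cV)-2n.
\end{align*}
This is again impossible. Hence the maximizer is $\{\mathbf0\}$ and $\Delta=0$. For every horizon and every subspace we conclude that
\begin{equation}\label{eq:f}
f(\cV)\le2\kappa n^2\dim\cV.
\end{equation}

If $\cV$ is the line through $\be$, then $f(\cV)$ increases to $\E[\sigma(\be)+1]$ as $t\to\infty$. Also, the terms of $f$ decrease with $s$, so \eqref{eq:f} gives $\E\dim(\cV\cap\mathcal Z_{4\kappa n^2})\le\frac12\dim\cV$. Apply this in successive blocks of $4\kappa n^2$ steps to the current image of the undetected subspace. We obtain $\E\dim\mathcal Z_{4\kappa n^2m}\le n2^{-m}$. These findings give our first theorem.

\begin{thm}\label{th:hit}
For independent, identically distributed switching among finitely many invertible $n\times n$ matrices satisfying \eqref{eq:spread},
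\[
\E[\sigma(\be)+1]\le2\kappa n^2\qquad\text{for every }\be\notin\cV^*.
\]
For each integer $m\ge1$, with probability at least $1-n2^{-m}$, all $\be\notin\cV^*$ simultaneously satisfy $\sigma(\be)<4\kappa n^2m$.
\end{thm}

\begin{remark}
The first bound is sharp up to a constant. Apply the cyclic shift and its inverse with probability $1/\kappa$ each, apply $\bI$ otherwise, and observe one coordinate. The farthest unit vector has $\E\sigma=(\kappa/2)\lfloor n^2/4\rfloor$. Invertibility cannot be omitted from the theorem. Let one matrix send $\bu_j$ to $\bu_{j+1}$ for $j<n$, let another send every $\bu_j$ to $\bu_1$, and draw them with equal probability. For $\cH=\bu_n^T$ we get $\E\sigma(\bu_1)=2^n-2$.
\end{remark}

\subsection{One Word for All Models}\label{sec:word}
Call a word of length $t$ \emph{revealing} for a system if every $\be$ satisfies $\sigma(\be)<t$ or $\bPhi_t\be\in\cV^*$. A word that contains a revealing word as a contiguous part is itself revealing.

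A very long common revealing word is easy to find, even for singular matrices. The subspaces $\cV_0=\ker\cH$ and $\cV_{j+1}=\{\be\in\cV_0:\bA(a)\be\in\cV_j\text{ for all }a\}$ decrease to $\cV^*$ within $n-1$ steps. So any $\be\notin\cV^*$ has $\sigma(\be)<n$ under some word of length $n$. As long as a word is not revealing, appending a suitable word of length $n$ lowers the dimension of its undetected subspace. Hence every system has a revealing word of length $n^2$. The concatenation $w_\infty$ of all words of that length is revealing for every system.

To obtain polynomial length we use a random word, as is done for universal traversal sequences \cite{AKLLR}. There is a continuum of systems, so we replace the union bound by a count of algebraic varieties, in the spirit of \cite{HS80}. We use B\'ezout's inequality \cite{Hei83} in the following form. Let $Z$ be an irreducible complex affine variety, and let $g$ be a polynomial of degree at most $D$ that does not vanish identically on $Z$. Then the irreducible components of $Z\cap\{g=0\}$ have dimension less than $\dim Z$, and their degrees sum to at most $D\deg Z$.

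Suppose that the entries of $\bA(a)$ and $\cH$ are polynomials of degree at most two in a parameter $\theta\in\R^p$. Let $\Theta$ be any set of parameters for which the hypotheses of Theorem~\ref{th:hit} hold, with a common switching law and a common $\kappa$. Draw a word of length $t=4\kappa n^2m$, and divide it into $m$ equal blocks. For $s<t$, the entries of $\cH\bPhi_s\be$ are polynomials in $(\theta,\be)$ of degree at most $2s+3\le3t$. Set $D=3t$.

Call a pair $(\theta,\be)$, with $\theta\in\Theta$ and $\be\notin\cV^*(\theta)$, a \emph{survivor} as long as it has not been detected. We maintain a finite list of irreducible varieties in $\mathbb C^{p+n}$ that cover the survivors, starting from the whole space. A variety without survivors is deleted. Give each listed $Z$ the weight $(2D)^{\dim Z}\deg Z\ge1$.

At the start of a block, fix a survivor in each listed $Z$. By invertibility, its current state is still outside $\cV^*(\theta)$. By Theorem~\ref{th:hit} and Markov's inequality, the block detects it with conditional probability at least $1/2$. In that event some entry $g$ of some $\cH\bPhi_s\be$ is nonzero at this point of $Z$, while $g$ vanishes at all remaining survivors. We then replace $Z$ by the components of $Z\cap\{g=0\}$. By B\'ezout's inequality, their total weight is at most half the weight of $Z$. Otherwise we keep $Z$.

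Each block thus multiplies the expected total weight by at most $3/4$. The initial weight is at most $(2D)^{p+n}$, and a survivor at the end forces a total weight of at least one. Markov's inequality gives the following.

\begin{thm}\label{th:word}
For such a polynomial family, a random word of length $t=4\kappa n^2m$ is revealing for all $\theta\in\Theta$ simultaneously, except with probability at most $(6t)^{p+n}(3/4)^m$.
\end{thm}

Only $\ker\cH$ matters here, so $\cH$ may be taken square. With $p=(q+1)n^2$ and $\kappa=q\ge2$, we find that one word of length $O(q^2n^4\log(qn))$ is revealing for all $n$-dimensional systems with $q$ invertible modes.

For the PDKF, replace each $\bH_k$ by the $M\times M$ matrix $\bH_k^T\bH_k$, which has the same kernel. The parameters are the entries of these matrices, the entries of $\bF$, and the weights. Hence $p\le(N+1)M^2+N^2\le n^2$. Since $\kappa\le n$, we may take $m=O(n^2\log n)$. A random word $w_*$ of length
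\begin{equation}\label{eq:len}
t=O(\kappa n^4\log n)
\end{equation}
is then revealing for all regular models, with probability at least $1-2^{-n^2}$.

\subsection{Gain Design}
It remains to remove an error once it has been detected. A node can act only when its own innovation is nonzero. We therefore spread the error until every node sees it, and then let all nodes cancel it together. Algorithm~\ref{alg:gain} does this for the columns of $\bPsi_{i,0}$, one after another. It uses the model and the patterns before time $i$, but no measurements.

\begin{algorithm}[t]
\caption{Gains at time $i$}\label{alg:gain}
\begin{algorithmic}
\State If all columns of $\bPsi_{i,0}$ lie in $\cV^*$, use zero gains. Otherwise:
\State $\bxi\gets$ the first column of $\bPsi_{i,0}$ outside $\cV^*$
\State $\cS\gets\{k:\bH_k\bxi_k\ne\mathbf0\}$
\If{$\cS$ contains all nodes}
\State $\bz\gets\mathbf0$
\Else
\State choose $\bz$ satisfying \eqref{eq:z}, with $\bz_k=\bxi_k$ for $k\notin\cS$
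\EndIf
\State $\bK_{k,i}\gets(\bxi_k-\bz_k)(\bH_k\bxi_k)^T/\|\bH_k\bxi_k\|^2$ for $k\in\cS$
\State $\bK_{k,i}\gets\mathbf0$ for $k\notin\cS$
\end{algorithmic}
\end{algorithm}

These gains give $(\bI-\cK_i\cH)\bxi=\bz$, so the next value of the column is $\bA(a_i)\bz$. The requirement on $\bz$ is that
\begin{equation}\label{eq:z}
\textstyle\sum_l\bH_k\bF\bB_{kl}(a)\bz_l\ne\mathbf0
\end{equation}
for every pair $(a,k)$ such that $\bH_k\bF\bB_{kl}(a)\ne\mathbf0$ for some $l\in\cS$. For each of these finitely many pairs, the left side is a nonconstant affine function of $(\bz_l)_{l\in\cS}$. Almost every choice therefore works, and we fix one for each history of patterns. If $\cS$ is empty, there is no requirement and all gains are zero.

Suppose that $\cS$ is neither empty nor full. By \eqref{eq:blocks}, $\bB_{kk}(a)$ is diagonal with entries at least $c_{kk}>0$. Thus $\bH_k\bF\bB_{kk}(a)\ne\mathbf0$, and \eqref{eq:z} keeps every node of $\cS$ in $\cS$. By strong connectivity there is an edge $l\to k$ with $l\in\cS$ and $k\notin\cS$. Since $\bH_k\bF\ne\mathbf0$, some $\tau$ has $\bH_k\bF\bE_\tau\ne\mathbf0$. If node $l$ sends group $\tau$, then \eqref{eq:z} adds $k$ to $\cS$. Finally, a column in $\cV^*$ stays there whatever the gains are. We record these facts.

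\begin{lem}\label{lem:gain}
Under Assumption~\ref{as:net}, Algorithm~\ref{alg:gain} treats each column until it enters $\cV^*$, where it remains. While $\cS$ is empty, the column evolves with zero gains. While $\cS$ is neither empty nor full, it does not shrink, and it grows when a certain node sends a certain group, both determined by $\cS$. Once $\cS$ is full, the column is zero at the next instant.
\end{lem}

\subsection{Mean and Mean-Square Performance}
Take a word that is revealing for the model and append $N$ sweeps. Repeat the result periodically, and call its length $P$. Consider the column under treatment at the start of a period. During the revealing word, either it enters $\cV^*$ or $\cS$ becomes nonempty. Each sweep then enlarges $\cS$ until it is full. By Lemma~\ref{lem:gain}, the column is in $\cV^*$ by the end of the period. Consequently
\begin{equation}\label{eq:range}
\bPsi_{nP,0}\,\R^n\subset\cV^*.
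\end{equation}
We repeat the gains with period $nP$.

For a collectively observable model, Lemma~\ref{lem:hid} turns \eqref{eq:range} into $\bPsi_{nP,0}=\mathbf0$. Hence $\E\cX_i=\mathbf0$ for $i\ge nP$, whatever the initial estimates. Moreover, $\bPsi_{i,j}=\mathbf0$ when $i-j\ge2nP$. For $i\ge2nP$, the covariance of $\cX_i$ is therefore the finite sum
\begin{align*}
\bm\Sigma_i&=\sum_{j=i-2nP}^{i-1}\bPsi_{i,j+1}\bm\Gamma_j\bPsi_{i,j+1}^T,\\
\bm\Gamma_j&=\one\one^T\otimes\bG\bQ\bG^T+\bA(a_j)\cK_j\bR\cK_j^T\bA(a_j)^T,
\end{align*}
which is periodic in $i$. The $k$th block of $\cX_{i+1}$ is the sum of the uncorrelated vectors $\bF(\bx_i-\hat\bx_{k,i|i})$ and $\bG\bn_i$. The MSD of node $k$, namely $\E\|\bx_i-\hat\bx_{k,i|i}\|^2$, thus equals
\begin{equation}\label{eq:msd}
\mathrm{tr}\big\{\bF^{-1}\big([\bm\Sigma_{i+1}]_{kk}-\bG\bQ\bG^T\big)\bF^{-T}\big\}.
\end{equation}

Conversely, for $\bz\in\cU$ we have $\bPsi_{i,0}(\one\otimes\bz)=\one\otimes\bF^i\bz$ under every schedule and all gains. Collective observability is thus necessary for settling, and collective detectability is necessary for stability.

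Now suppose that the model is only collectively detectable. By \eqref{eq:range}, stability is decided on $\cV^*$, where the gains play no role. On $\cV^*/\cU_0^N\cong\cU/\cU_0$, every $\bA(a)$ acts as $\bF$, which is stable there. On $\cU_0$, choose a norm in which $\|\bF\|\le\beta<1$, and let $\gamma=\max_\tau\|\bE_\tau\|$ in that norm. Measure vectors of $\cU_0^N$ by their largest block norm. Then
\[
\|\bA(a)\|\le\beta\big(1+2\gamma\max_k(1-c_{kk})\big)\quad\text{on }\cU_0^N.
\]
The error recursion is therefore exponentially stable if $\cU_0=\{\mathbf0\}$ or if this bound is less than one.

Using the words $w_\infty$ and $w_*$ of Section~\ref{sec:word}, we arrive at the main result.

\begin{thm}\label{th:main}
Fix $N\ge2$, a partition of the $M$ entries into $\Omega\ge2$ groups, and either protocol. There is a schedule of some period $P$, depending on nothing else, with the following properties for every model that satisfies Assumption~\ref{as:net}.
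\begin{enumerate}[(a)]
\item If the model is collectively observable, local gains of period $nP$ make the PDKF settle by time $nP$. The estimates are unbiased from then on, and the MSD is bounded and is given by \eqref{eq:msd} for $i\ge2nP$. Otherwise, no schedule and no gains make it settle.
\item Suppose that $\cU_0=\{\mathbf0\}$, or that all $c_{kk}$ exceed a threshold below one determined by $\bF$, $\cU_0$ and the partition. Then periodic gains make \eqref{eq:err} exponentially stable, with bounded MSD, if and only if the model is collectively detectable.
\end{enumerate}
For the class of regular models one can take
\[
P=O(\kappa n^4\log n).
\]
A random word of length \eqref{eq:len}, followed by $N$ sweeps, gives such a period with probability at least $1-2^{-n^2}$. In the single-speaker protocol this class contains all models that satisfy Assumption~\ref{as:net}.
\end{thm}

For $L=1$, the condition $\cU_0=\{\mathbf0\}$ says that every entry is measured by some node or influences a measured entry through a chain of nonzero elements of $\bF$.

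\subsection{Performance of the Stochastic Scheme}
Finally, let the patterns be drawn afresh at every instant, and apply Algorithm~\ref{alg:gain} to a collectively observable model. Suppose first that the model is regular. By Theorem~\ref{th:hit}, the wait for a nonempty $\cS$ and the final cancellation together take at most $2\kappa n^2$ steps on average. Each of the at most $N-1$ enlargements of $\cS$ takes at most $\kappa$ steps on average. From any state of the algorithm, the expected time to treat all columns is thus at most $\bar T=3\kappa n^3$. Without regularity, we wait instead for an occurrence of $w_\infty$, and obtain some other finite bound $\bar T$.

Restart the algorithm, with a new time origin, whenever it settles. By Markov's inequality, any window of $r$ steps contains two restarts with probability at least $1-2\bar T/r$. On that event, the error at the end of the window is a linear function of the noises in the window. Its coefficients belong to a finite set that does not depend on the position of the window. Since $r$ is arbitrary, the errors are bounded in probability.

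\begin{thm}\label{th:stoch}
Let Assumption~\ref{as:net} hold and let the model be collectively observable. Under the stochastic scheme, in either protocol, there are gains depending only on past patterns for which the settling time has finite mean and
\[
\lim_{b\to\infty}\ \sup_i\ \Prob\big(\|\cX_i\|>b\big)=0.
\]
For regular models the mean settling time is at most $3\kappa n^3$.
\end{thm}

\section{Examples}\label{sec:ex}
\subsection{Full Diffusion and Sequential Selection Can Fail}
Let $N\ge4$, and suppose that nodes $1$ and $2$ always send the same entries. Make them leaves of an undirected star with the uniform combination rule, so that a leaf gives weight $1/2$ to itself and $1/2$ to the hub. Take $\bF=\lambda\bI$ with $\lambda>2$. Nodes $1$, $2$ and the hub measure the second entry of the state, and the other nodes measure all entries. Assumption~\ref{as:net} holds, and the model is collectively observable.

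Consider the error with $\be_1=\bu_1$, $\be_2=-\bu_1$ and all other blocks zero. It lies in $\ker\cH$, and the messages of the two leaves cancel at the hub. Each iteration multiplies it by $\lambda/2$ if the hub sends the first entry, and by $\lambda$ otherwise. Hence
\[
\|\bPsi_{i,0}\|\ge(\lambda/2)^i
\]
for all gains, including time-varying ones.

This covers the sequential scheme, and it covers cyclic schemes with individual offsets when $N>\Omega$. It also covers full diffusion, where every $\bT_{l,i}=\bI$. Exchanging measurements between neighbors as in \cite{CS10} does not help, since the hub does not observe the first entry. By Theorem~\ref{th:main}, the same model with the same weights can be tracked with one broadcast number per iteration.

The star also explains two restrictions in our results. If $\bH_1=\bH_2=\mathbf0$, then $\be_1-\be_2$ grows under every schedule, so Assumption~\ref{as:net}(ii) cannot be dropped. Under the stochastic scheme, nodes $1$ and $2$ both withhold the first entry for $i$ steps with probability at least $4^{-i}$. Thus $\E\|\bPsi_{i,0}\|^2\ge(\lambda/4)^{2i}$, and for $\lambda>4$ Theorem~\ref{th:stoch} cannot be strengthened to mean-square stability. Repeating one random word, as in Theorem~\ref{th:main}, avoids this obstruction.

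\subsection{Local Riccati Gains Can Fail for a Stable System}
Let $N=M=2$ and $L=1$, with all weights equal to $1/2$ and the sequential scheme $\bT_{1,i}=\bT_{2,i}=\bT_i$. Take $\bH_k=\bG=\bQ=\bI$, $\bR_k=r\bI$, a zero-mean $\bx_0$ with covariance $\bI$, zero initial estimates, and
\[
\bF=\begin{bmatrix}5/2&-2\\2&-3/2\end{bmatrix}.
\]
Both eigenvalues of $\bF$ equal $1/2$, and the local Riccati recursions converge, so the assumptions of \cite{PDKF} hold. The two nodes have the same positive definite gain $\bK_i$. The Riccati iterates are bounded by the covariance of $\bx_i$, so $\sup_i\|\bK_i\|\to0$ as $r\to\infty$. Fix $r$ so large that both off-diagonal entries of $(\bI-\bK_i)\bF$ have modulus at least $3/2$ for all $i$.

The disagreement $\bm\delta_i=\hat\bx_{1,i|i}-\hat\bx_{2,i|i}$ satisfies
\[
\bm\delta_i=(\bI-\bT_i)\big[(\bI-\bK_i)\bF\bm\delta_{i-1}+\bK_i(\bv_{1,i}-\bv_{2,i})\big].
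\]
It is supported on one entry, which alternates with $i$. Therefore $\E\|\bm\delta_i\|^2\ge(9/4)\E\|\bm\delta_{i-1}\|^2$, while $\E\|\bm\delta_0\|^2>0$. The network MSD diverges, contrary to \cite[Lemma~1]{PDKF}. The gains must in general take the combination step into account.

\section{Conclusion}
We have shown that the entries in partial diffusion can be selected without knowledge of the model. Under Assumption~\ref{as:net}, one periodic schedule allows finite settling and bounded MSD for every collectively observable model and every combination rule. Its period is polynomial for regular models, which include all models when one node transmits at a time. The proof rests on a quadratic bound, of optimal order, for the detection time of randomly switched invertible systems. The gains require the global model and may amplify noise strongly, and we do not claim that the exponents in Theorems~\ref{th:main} and~\ref{th:stoch} are optimal. Bounding the best attainable MSD, and finding an explicit schedule of polynomial period, remain open.

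\end{document}
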